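# Sampled relaxed projections for the split feasibility problem with multiple output sets: strong convergence with the optimal residual rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the consistent split feasibility problem with $N$ output sets in Hilbert spaces, where the sets are level sets of convex functions whose subdifferentials are bounded on bounded sets. Taddele, Kumam, Sunthrayuth and Gebrie showed that the solution nearest to a given point can be approximated in norm by half-space projections, without operator norms. We propose a parameter-free sampling algorithm with the same property for every outcome of the sampling. After $n\ge N+1$ evaluations of single constraints, its expected largest constraint violation is $O((N/n)^{3/2}+n^{-1/2})$. Up to an absolute constant, this is the best dimension-free worst-case bound for randomized methods that use values and subgradients. It removes all logarithmic factors from the best earlier bound known to us. For constraints with Lipschitz gradients, a second algorithm converges strongly almost surely and attains the optimal order $(N/n)^3+N/n^2$ up to powers of $\ln(N+1)$. That algorithm needs a bound on the distance to the solution set and solves auxiliary finite-dimensional convex problems.

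**Keywords** Split feasibility problem with multiple output sets · Relaxed projection · Importance sampling · Strong convergence · Oracle complexity

**Mathematics Subject Classification** 47J25 · 65K10 · 90C25 · 68Q25

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded linear operators, and let $C\subset H$ and $Q_i\subset H_i$ be closed convex sets. The *split feasibility problem with multiple output sets* (SFPMOS), introduced by Reich et al. [1], asks for a point of

$$\Omega:=C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i).\tag{1}$$

The case $N=1$ is the split feasibility problem of Censor and Elfving [2], for which Byrne [3] devised the CQ algorithm. Yang [4] replaced its projections by projections onto half-spaces, and López et al. [5] removed the operator norm from its step-size.

Relaxed methods of this kind use the following setting, which we assume throughout.

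**(A)** $\Omega\neq\emptyset$, $C=\{c\le0\}$ and $Q_i=\{q_i\le 0\}$. The functions $c$ and $q_i$ are real-valued, convex and lower semicontinuous, and their subdifferentials are bounded on bounded sets.

Taddele et al. [6] considered the iteration

$$x_{k+1}=\alpha_ku+(1-\alpha_k)\Big(x_k-\rho_k(I-P_{C_k})x_k-\tau_k\sum_{i=1}^N\vartheta_iA_i^*(I-P_{Q_i^k})A_ix_k\Big),\tag{2}$$

where $C_k$ and $Q_i^k$ are subgradient half-spaces and $\tau_k$ is self-adaptive. Under (A) and conditions on the parameters, they proved that $x_k\to P_\Omega u$ strongly [6, Theorem 2]. They gave no rate. Inertial variants and more general models appear in [7, 8].

To compare methods, put

$$m:=N+1,\qquad f_0:=c,\qquad f_i:=q_i\circ A_i,\qquad F:=\max_{0\le j\le N}f_j .$$

We call $F(x)^+=\max\{F(x),0\}$ the *residual* of $x$. An *evaluation* computes the value and one subgradient of one $f_j$ at one point. For $j\ge1$ it applies $A_j$ and $A_j^*$ once each.

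Suppose that the Lipschitz constants and the distance from $u$ to $\Omega$ are at most one. Scheme (2) then needs at least order $m\varepsilon^{-2}$ evaluations to reach residual $\varepsilon$ in the worst case (Remark 2). Better bounds come from work on minimizing a maximum of convex functions. Carmon et al. [9] gave the lower bound $m\varepsilon^{-2/3}+\varepsilon^{-2}$ for that problem. The best upper bound known to us is

$$O\big([\,m(\varepsilon^{-1}\ln m)^{2/3}+\varepsilon^{-2}\,]\ln^2(1/\varepsilon)\big),\tag{3}$$

due to Asi et al. [10, Theorem 4]. Their randomized method takes a Lipschitz constant, a radius and the accuracy as input, and its guarantee concerns function values only.

If the gradients are also 1-Lipschitz, the lower bound in [9] is $m\varepsilon^{-1/3}+\sqrt{m/\varepsilon}$. The best upper bounds known to us are $O(m\varepsilon^{-1/2})$ [11, Section 2.3] and, up to logarithms, $m\varepsilon^{-1/3}+\varepsilon^{-2}$ [12]. Here the gap is polynomial.

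*Question:* Can a half-space method that uses no operator norms converge strongly to $P_\Omega u$ and also attain these lower bounds?

We prove the following.

- Under (A) alone, Algorithm 1 converges strongly to $P_\Omega u$ for every outcome of its random choices. It reaches expected residual $\varepsilon$ with $O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations and has no parameters (Theorem 1).
- For Lipschitz gradients, and given a bound on $\operatorname{dist}(u,\Omega)$, Algorithm 2 converges strongly to $P_\Omega u$ almost surely. It needs $O(m\varepsilon^{-1/3}\ln^{4/3}m+\sqrt{m/\varepsilon}\,\ln m)$ evaluations (Theorem 2). Up to logarithms, this gains a factor $\varepsilon^{-1/6}$ over [11, 12] when $\varepsilon^{-1/3}\le m\le\varepsilon^{-3/2}$.
- The first bound is optimal for the SFPMOS in infinite dimensions. The second is optimal up to its powers of $\ln m$ (Theorem 3).

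These bounds count evaluations, not arithmetic. They concern the residual, and we claim no rate for the distance to $P_\Omega u$.

Several ingredients are known. The projection step is Haugazeau's [13, 14]. Random subgradient projections go back to Polyak [15], and linearizing at a convex combination of two sequences is standard in accelerated level methods [16]. The smoothed maximum in Algorithm 1 is the one used to remove a logarithm in bandit problems [17], and the reweighting is related in spirit to [18]. Algorithm 2 combines the use of softmax on small balls [9, 12] with dual coordinate ascent under importance sampling [19, 20].

Two observations drive the proofs. First, one weighted mean-square estimate controls the smoothed maximum with no logarithmic loss (Lemma 4). Second, dual ascent still works when the softmax weights change arbitrarily between steps.

Section 2 collects the tools. Section 3 presents the algorithms and their convergence theorems. Section 4 gives two applications, and Section 5 gives the worst-case examples.

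## 2 Preliminaries

Fix $u\in H$ and write $p^*=P_\Omega u$, $R=\|u-p^*\|$ and $f=(f_0,\dots,f_N)$. The closed ball with center $z$ and radius $r$ is $\mathbb B(z,r)$. Inequalities in $\mathbb R^m$ are componentwise.

Fix subgradient selections $\xi_0(y)\in\partial c(y)$ and $\xi_i(y)\in A_i^*\partial q_i(A_iy)$, and define

$$\ell_j(y;x):=f_j(y)+\langle\xi_j(y),x-y\rangle,\qquad D_j(y):=\{x:\ell_j(y;x)\le0\}\supset\Omega .$$

Thus $D_0(x_k)=C_k$ and $D_i(x_k)=A_i^{-1}(Q_i^k)$ in the notation of (2). By (A),

$$L:=\sup\{\|\xi_j(y)\|:0\le j\le N,\ y\in\mathbb B(u,R)\}<\infty .$$

For $y\in\mathbb B(u,R)$ and $z\in H$ we have

$$\ell_j(y;z)^+\le L\operatorname{dist}(z,D_j(y)).\tag{4}$$

In particular, $F(u)\le LR$. Since $\ell_j(y;\cdot)$ is an affine minorant of $f_j$ that is exact at $y$, for $\theta\in[0,1]$ we also have

$$f_j(y)\le(1-\theta)f_j(x)+\theta\,\ell_j(y;z)\quad\text{when }y=(1-\theta)x+\theta z.\tag{5}$$

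**Definition 1** ([13, 14]) Put $W(z):=\{x:\langle u-z,x-z\rangle\le0\}$. For a closed half-space $D$, or for $D=H$, the *Haugazeau step* is

$$\mathcal H(z,D):=P_{W(z)\cap D}\,u .$$

It has a closed form [14].

**Lemma 1** *If $z'=\mathcal H(z,D)$ is defined, then*

$$\operatorname{dist}(z,D)^2\le\|z'-z\|^2\le\|z'-u\|^2-\|z-u\|^2 .$$

*If $\Omega\subset W(z)\cap D$, then $z'$ is defined, $\|z'-u\|\le R$ and $\Omega\subset W(z')$.*

*Proof* The two inequalities follow from $z'\in D$ and $z'\in W(z)$, respectively. The last assertions follow from the definition and the variational characterization of the projection onto a closed convex set containing $\Omega$. □

Hence, along a sequence of such steps with $\Omega\subset W(z)\cap D$, the squared step lengths sum to at most $R^2$.

**Lemma 2** *If $\limsup\|x_k-u\|\le R$ and $\limsup F(x_k)\le0$, then $x_k\to p^*$ strongly.*

*Proof* By weak lower semicontinuity, every weak cluster point lies in $\Omega\cap\mathbb B(u,R)=\{p^*\}$. So $x_k\rightharpoonup p^*$. Now use

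$$\|x_k-p^*\|^2=\|x_k-u\|^2-R^2+2\langle u-p^*,x_k-p^*\rangle.\qquad\square$$

**Lemma 3** *Let $X_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, with $\sum_tX_t\le a$ for a constant $a>0$. Then $\Sigma:=\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]$ satisfies*

$$\mathbb E\Sigma\le a,\qquad \mathbb P\big(\Sigma>2a\ln(e/\eta)\big)\le\eta\quad(0<\eta<1).$$

*Proof* The first claim follows from monotone convergence. For the second, take $a=1$. Since $e^{-s}\le1-s/2$ on $[0,1]$, the process

$$\exp\sum_{t\le n}\big(\tfrac12\mathbb E[X_t\mid\mathcal F_{t-1}]-X_t\big)$$

is a supermartingale. Therefore $\mathbb Ee^{\Sigma/2}\le e$, and Markov's inequality applies. □

**Definition 2** For $h\in\mathbb R^m$ and $\tau>0$, let

$$S_\tau(h):=\min_{b>\max_jh_j}\Big\{b+\frac{\tau^2}{m}\sum_j\frac1{b-h_j}\Big\},\qquad \pi_j(h,\tau):=\frac{\tau^2}{m(b-h_j)^2},$$

where $b$ in the second formula is the unique minimizer.

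The optimality condition for $b$ says that $\pi(h,\tau)$ is a probability vector. Testing $b=\max_j h_j+\tau$ gives

$$\max_jh_j\le S_\tau(h)\le\max_jh_j+2\tau.\tag{6}$$

**Lemma 4** *Let $0<\theta\le\frac12$, $S_\tau(h)\le4\tau$ and $\pi=\pi(h,\tau)$. Let $h'\le(1-\theta)h+\theta d$ with $d\ge0$, and put $\sigma^2=\sum_j\pi_jd_j^2$. If*

$$(4+16m\theta^2)\,\sigma^2\le\tau^2,$$

*then $S_{\tau'}(h')\le4\tau'$ for $\tau'=(1-\theta/2)\tau$.*

*Proof* Let $b$ be the minimizer for $S_\tau(h)$, and let $g_j=b-h_j=\tau/\sqrt{m\pi_j}$. The hypothesis gives $\sigma\le\tau/2$ and $\theta\sqrt m\,\sigma\le\tau/4$. Since $\sqrt{\pi_j}\,d_j\le\sigma$,

$$r_j:=\frac{\theta d_j}{(1-\theta)g_j}\le\frac{2\theta\sqrt m\,\sigma}{\tau}\le\frac12 .$$

Put $t=\theta\tau/2$ and $b'=(1-\theta)b+t$. Then $\tau'=(1-\theta)\tau+t$ and

$$b'-h_j'\ge(1-\theta)g_j(1-r_j)+t>0 .$$

By the Cauchy–Schwarz inequality and $(1-r_j)^{-1}\le1+2r_j$,

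$$\frac{\tau'^2}{b'-h'_j}\le\frac{(1-\theta)\tau^2}{g_j(1-r_j)}+t\le\frac{(1-\theta)\tau^2}{g_j}+2\theta m\pi_jd_j+t .$$

Average over $j$, add $b'$, and use $\sum_j\pi_jd_j\le\sigma$. This gives

$$S_{\tau'}(h')\le(1-\theta)S_\tau(h)+2\theta\sigma+2t\le4(1-\theta)\tau+2\theta\tau=4\tau'.\qquad\square$$

For smooth constraints we use the softmax function

$$M_\tau(h):=\tau\log_m\sum_jm^{h_j/\tau}.$$

It is nondecreasing in $h$, jointly convex in $(h,\tau)$, and lies between $\max_j h_j$ and $\max_j h_j+\tau$. Its gradient $w=\nabla M_\tau(h)$ is a probability vector. The inequalities $\ln s\le s-1$ for $s>0$ and $e^s-1\le2s$ for $s\in[0,1]$ give

$$M_\tau(h+\Delta)-M_\tau(h)\le2\sum_jw_j\Delta_j\qquad\text{if }0\le\Delta_j\le\frac{\tau}{\ln m}\text{ for all }j.\tag{7}$$

## 3 The sampling algorithms for solving the SFPMOS

Both algorithms maintain a Haugazeau point $z$, an approximate solution $x$, and a number $\tau$ that controls the residual of $x$.

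### 3.1 Strong convergence theorem for general constraints

---

**Algorithm 1** Parameter-free sampled relaxed projections.

If $F(u)\le0$, stop, since $u=p^*$. Otherwise set $x_0=z_0=u$ and $\tau_0=F(u)/2$. For $k=0,1,\dots$, put $\theta_k=3/(k+6)$ and perform the following round.

1. Set $\pi^k=\pi(f(x_k),\tau_k)$ and $z_{k,0}=z_k$.
2. For $t=0,\dots,m-1$, draw a fresh index $i_{k,t}$ from $\pi^k$ and set
$$y_{k,t}=(1-\theta_k)x_k+\theta_kz_{k,t},\qquad z_{k,t+1}=\mathcal H\big(z_{k,t},D_{i_{k,t}}(y_{k,t})\big).$$
3. Evaluate all constraints at $\bar y_k=\frac1m\sum_{t=0}^{m-1}y_{k,t}$. Let $j_k$ be the first index maximizing $f_j(\bar y_k)-(1-\theta_k)f_j(x_k)$, and set
$$z_{k+1}=\mathcal H\big(z_{k,m},D_{j_k}(\bar y_k)\big).$$
4. Put $\tau'=(1-\theta_k/2)\tau_k$. If $S_{\tau'}(f(\bar y_k))\le4\tau'$, *accept* the round and set $(x_{k+1},\tau_{k+1})=(\bar y_k,\tau')$. Otherwise set $(x_{k+1},\tau_{k+1})=(x_k,\tau_k)$.

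---

A round costs $2m$ evaluations, the same as two iterations of (2). The algorithm stores a fixed number of vectors and $O(m)$ scalars. Computing $S_\tau$ and $\pi$ requires the root of one monotone scalar equation.

**Theorem 1** *Assume (A) and $u\notin\Omega$. Let $\{x_k\}$ be generated by Algorithm 1, and put*

$$\varepsilon_k:=LR\left(\frac{87}{(k+5)^{3/2}}+\frac{14}{\sqrt{m(k+5)}}\right).$$

1. *For every outcome of the sampling, $x_k\to P_\Omega u$ strongly.*
2. *For every $k$, $\big(\mathbb E[(F(x_k)^+)^2]\big)^{1/2}\le\varepsilon_k$.*
3. *For $0<\eta<1$, with probability at least $1-\eta$, we have $F(x_k)\le\sqrt{2\ln(e/\eta)}\;\varepsilon_k$ for all $k$.*

*Computing $x_k$ takes $n=m(2k+1)$ evaluations. Thus $\varepsilon_k=O\big(LR[(m/n)^{3/2}+n^{-1/2}]\big)$, with an absolute constant.*

*Proof* By Lemma 1 and induction, all Haugazeau points are defined and lie in $\mathbb B(u,R)$. Their convex combinations $x_k$, $y_{k,t}$ and $\bar y_k$ lie there too. By (6) and the acceptance rule,

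$$F(x_k)\le S_{\tau_k}(f(x_k))\le4\tau_k\quad\text{for all }k.\tag{8}$$

*Strong convergence.* Let $\bar z_k=\frac1m\sum_{t=0}^{m-1}z_{k,t}$, so that $\bar y_k=(1-\theta_k)x_k+\theta_k\bar z_k$. We have $z_{k+1}\in D_{j_k}(\bar y_k)$. Hence the choice of $j_k$, together with (5) and (4), gives

$$f_j(\bar y_k)\le(1-\theta_k)f_j(x_k)+\theta_k\beta_k\quad\text{for all }j,\qquad\beta_k:=L\|\bar z_k-z_{k+1}\|.$$

A round has $m+1$ Haugazeau steps, and the step lengths are square summable. Therefore $\beta_k\to0$.

Suppose that the nonincreasing sequence $\tau_k$ has a positive limit. Lemma 4, with all $d_j=\beta_k$, then shows that every sufficiently late round is accepted. Since $\sum_k\theta_k=\infty$, this forces $\tau_k\to0$, a contradiction. So $\tau_k\to0$, and assertion 1 follows from (8) and Lemma 2.

*The rate.* Define

$$d_j=\frac1m\sum_{t=0}^{m-1}\ell_j(y_{k,t};z_{k,t})^+,\qquad E_k=\sum_{t=0}^{m-1}\sum_j\pi_j^k\big(\ell_j(y_{k,t};z_{k,t})^+\big)^2,\qquad\Sigma=\sum_kE_k .$$

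These quantities are used only in the analysis. Convexity and (5) give

$$f(\bar y_k)\le(1-\theta_k)f(x_k)+\theta_kd,\qquad\sum_j\pi_j^kd_j^2\le\frac{E_k}{m}.$$

By Lemma 4, a rejected round satisfies $\tau_k^2<(4/m+16\theta_k^2)E_k$. Since $1-(1-\theta_k/2)^2\le\theta_k$, both accepted and rejected rounds satisfy

$$\tau_{k+1}^2\le(1-\theta_k/2)^2\tau_k^2+\theta_k\Big(\frac4m+16\theta_k^2\Big)E_k .$$

Multiply by $s^3$, where $s=k+6$. As $s^3(1-\frac3{2s})^2\le(s-1)^3$, we obtain

$$(k+6)^3\tau_{k+1}^2\le(k+5)^3\tau_k^2+\Big(\frac{12(k+6)^2}{m}+432\Big)E_k .$$

Summing and using $\tau_0=F(u)/2$ yields, for every outcome and every $k$,

$$16\tau_k^2\le\frac{500F(u)^2+6912\,\Sigma}{(k+5)^3}+\frac{192\,\Sigma}{m(k+5)}.\tag{9}$$

It remains to bound $\Sigma$. Put

$$X_{k,t}=\big(\ell_{i_{k,t}}(y_{k,t};z_{k,t})^+\big)^2 .$$

By (4) and Lemma 1, $\sum_{k,t}X_{k,t}\le L^2R^2$. The quantities $\pi^k$, $y_{k,t}$ and $z_{k,t}$ are determined before $i_{k,t}$ is drawn. Hence $\Sigma$ is the sum of the conditional expectations of the $X_{k,t}$, and Lemma 3 applies with $a=L^2R^2$. Assertions 2 and 3 now follow from (8), (9) and $F(u)\le LR$, because $7412<87^2$ and $192<14^2$. □

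### 3.2 Strong convergence theorem for smooth constraints

We now add the following assumption.

**(B)** Each $f_j$ has a $\Lambda$-Lipschitz gradient on $H$, and a positive number $\bar R\ge R$ is known.

The first part holds whenever $\nabla c$ and all $\nabla q_i$ are Lipschitz, as for the balls in [6, Example 1]. The algorithm uses neither $\Lambda$ nor the operator norms.

---

**Algorithm 2** Sampled refreshing of stored linearizations.

Set $x=z=P_{\bigcap_jD_j(u)}u$. If $F(x)\le0$, stop, since $x=p^*$. Otherwise set $\tau=F(x)/2$ and $T=\lceil16m\ln(32m)\rceil$.

For $K=1,2,4,\dots$, *stage $K$* consists of $18K$ rounds with $\theta=1/K$ and $\rho=\bar R/\sqrt K$. Each round is as follows.

1. Put $\tau'=(1-\theta/2)\tau$, $\lambda=\theta\tau/\rho^2$ and $g_j(v)=f_j((1-\theta)x+\theta v)$. Let $a_j^0$ be the affine function tangent to $g_j$ at $z$.
2. For $t=0,\dots,T$, compute
$$v_t=\operatorname*{argmin}_{v\in\mathbb B(z,\rho)}\Big\{M_{\tau'}(a^t(v))+\frac\lambda2\|v-z\|^2\Big\},\qquad w^t=\nabla M_{\tau'}(a^t(v_t)).$$
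If $t<T$, draw a fresh index $i$ with probability $\frac12(w_i^t+\frac1m)$, and put $s_i=1/(1+mw_i^t)$. Obtain $a^{t+1}$ from $a^t$ by replacing its $i$th component with
$$(1-s_i)a_i^t+s_i\big(g_i(v_t)+\langle\nabla g_i(v_t),\cdot-v_t\rangle\big).$$
3. Put $\zeta=\sum_jw_j^T\nabla a_j^T$ and
$$D=\{v:M_{\tau'}(a^T(v_T))+\langle\zeta,v-v_T\rangle\le3\tau'-\theta\tau\}.$$
Replace $z$ by $\mathcal H(z,D)$.
4. If $M_{\tau'}(g(v_T))\le3\tau'$, *accept* the round and replace $(x,\tau)$ by $((1-\theta)x+\theta v_T,\tau')$.

---

A round costs $2m+T$ evaluations. The minimization in Step 2 uses stored data only. It is a convex problem of dimension at most $m$, because $v_t-z$ lies in the span of the stored slopes.

**Theorem 2** *Assume (A) and (B). Then either Algorithm 2 stops at $P_\Omega u$, or its iterates $x$ converge strongly to $P_\Omega u$ almost surely. In the second case, the iterate $x^{(K)}$ at the end of stage $K$ is obtained with $O(Km\ln m)$ evaluations and satisfies*

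$$\mathbb E\,F(x^{(K)})^+\le12\Lambda\bar R^2\Big(\frac{2\ln m}{K^3}+\frac1{mK^2}\Big).\tag{10}$$

*Proof* The initialization and the acceptance rule ensure that

$$F(x)\le M_\tau(f(x))\le3\tau$$

throughout. The initial point lies in $\mathbb B(u,R)$ and in every $D_j(u)$. By the descent lemma, the initial value of $\tau$ is therefore at most $\Lambda R^2/4$. Also, $\Omega\subset W(z)$ initially.

Within a round, $x$, $z$ and $\tau$ denote the values at its start. Put

$$\Gamma_t:=M_{\tau'}(g(v_t))-M_{\tau'}(a^t(v_t)),\qquad\tau_K^*:=\Lambda\bar R^2\Big(\frac{4\ln m}{K^3}+\frac2{mK^2}\Big).$$

*Step 1: the half-space $D$ contains $\Omega$.* For $v\in\Omega$, monotonicity and joint convexity of $M$ give

$$M_{\tau'}(g(v))\le(1-\theta)M_\tau(f(x))+\theta M_{\tau/2}(f(v))\le3(1-\theta)\tau+\tfrac12\theta\tau=3\tau'-\theta\tau .$$

The affine function defining $D$ is a minorant of $M_{\tau'}\circ a^T\le M_{\tau'}\circ g$. So $\Omega\subset D$, and Lemma 1 applies in every round.

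*Step 2: if $\Gamma_T\le\theta\tau/2$, then the round is accepted or $z$ moves by at least $\rho$.* Suppose that the round is rejected. Then

$$M_{\tau'}(a^T(v_T))>3\tau'-\theta\tau/2 .$$

For $v\in\mathbb B(z,\rho)$, the optimality of $v_T$ gives

$$\langle\zeta,v-v_T\rangle\ge-\lambda\langle v_T-z,v-v_T\rangle\ge-\frac\lambda4\|v-z\|^2\ge-\frac{\theta\tau}4 .$$

Hence $D$ does not meet $\mathbb B(z,\rho)$, which proves the claim.

*Step 3: if $\tau\ge\tau_K^*$, then $\mathbb P(\Gamma_T>\theta\tau/2)\le1/64$, conditionally on the earlier rounds.* Since $\tau'\ge\tau/2$, the assumption gives

$$2\Lambda\theta^2\rho^2\le\min\Big\{\frac{\tau'}{\ln m},\,m\theta\tau\Big\},\qquad\frac{\Lambda\theta^2}{\lambda}\le\frac m2.\tag{11}$$

Fix $t$ and let $\Delta_j=g_j-a_j^t$. Each $a_j^t$ is a convex combination of tangents to $g_j$ at points of $\mathbb B(z,\rho)$. Thus $\Delta_j\ge0$ on $H$, and $\Delta_j\le2\Lambda\theta^2\rho^2$ on that ball. Since $\Delta_j$ is nonnegative and has a $\Lambda\theta^2$-Lipschitz gradient,

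$$\|\nabla\Delta_j\|^2\le2\Lambda\theta^2\Delta_j.\tag{12}$$

Let $V_t$ be the minimum value in the definition of $v_t$, and suppose that index $i$ is drawn. Linearize the convex function $M_{\tau'}$ at $a^t(v_t)$ and use the optimality of $v_t$. For every $v\in\mathbb B(z,\rho)$ this gives

$$M_{\tau'}(a^{t+1}(v))+\frac\lambda2\|v-z\|^2\ge V_t+\frac\lambda2\|v-v_t\|^2+s_iw_i^t\big(\Delta_i(v_t)+\langle\nabla\Delta_i(v_t),v-v_t\rangle\big).$$

Minimize the right side over $H$. By (11), (12) and $s_iw_i^t\le1/m$,

$$V_{t+1}-V_t\ge s_iw_i^t\Delta_i(v_t)\Big(1-\frac{s_iw_i^t\Lambda\theta^2}{\lambda}\Big)\ge\tfrac12s_iw_i^t\Delta_i(v_t).$$

Index $i$ has probability $1/(2ms_i)$. By (7) and (11), the expectation given the earlier draws satisfies

$$\mathbb E_t[V_{t+1}-V_t]\ge\frac1{4m}\sum_jw_j^t\Delta_j(v_t)\ge\frac{\Gamma_t}{8m}.\tag{13}$$

Let $V^*$ be the same minimum with $g$ in place of $a^t$. Then $0\le V^*-V_t\le\Gamma_t$. Moreover, $\Gamma_0\le2\Lambda\theta^2\rho^2\le m\theta\tau$ by (11). Hence (13) gives

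$$\mathbb E(V^*-V_T)\le e^{-T/(8m)}m\theta\tau .$$

Apply (13) once more, to a hypothetical extra step at $t=T$. We get

$$\mathbb E\Gamma_T\le8m\,\mathbb E(V^*-V_T)\le8m^2e^{-T/(8m)}\theta\tau\le\frac{\theta\tau}{128}.$$

Markov's inequality proves the claim.

*Step 4: the rate.* Call a round of stage $K$ *bad* if $\tau\ge\tau_K^*$ and $\Gamma_T>\theta\tau/2$. By Step 3 and Markov's inequality, the conditional probability of more than $9K$ bad rounds is at most $1/32$.

Suppose that there are at most $9K$ bad rounds and that the stage ends with $\tau\ge\tau_K^*$. Then Step 2 applies to at least $9K$ rounds. At most $R^2/\rho^2\le K$ of them move $z$ by $\rho$ or more, so at least $8K$ are accepted. The stage then multiplies $\tau$ by at most $e^{-4}<1/32$. It follows that

$$\mathbb E\,\tau_{\rm end}\le\tau_K^*+\tfrac1{16}\mathbb E\,\tau_{\rm start}.$$

The initial $\tau$ is at most $\tau_1^*$, and $\tau_{K/2}^*\le8\tau_K^*$. Induction therefore gives $\mathbb E\,\tau_{\rm end}\le2\tau_K^*$, which proves (10). Fewer than $36K$ rounds have been performed by the end of stage $K$, which gives the evaluation count.

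*Step 5: strong convergence.* The values of $\tau$ are nonincreasing and their expectations tend to zero. So $\tau\to0$ almost surely. On that event, the sum of $\theta$ over the accepted rounds diverges. In an accepted round, the new iterate $x'$ satisfies

$$\|x'-u\|-R\le(1-\theta)(\|x-u\|-R)+\theta\rho .$$

Since $\rho\to0$, it follows that $\limsup\|x-u\|\le R$. Lemma 2 completes the proof. □

## 4 Applications to the generalized split feasibility problem and to minimax problems

The generalized split feasibility problem of Reich and Tuyen [21] involves closed convex sets $C_i\subset H_i$ and bounded linear operators $B_i:H_i\to H_{i+1}$. It asks for $x\in C_1$ such that $B_i\cdots B_1x\in C_{i+1}$ for $1\le i\le N$. As noted in [1], this is (1) with $A_i=B_i\cdots B_1$. Theorem 1 therefore gives the following.

**Corollary 1** *Suppose that this problem is consistent and its sets are level sets as in (A). Then Algorithm 1 stops at, or converges strongly to, the solution nearest to $u$, with the residual bounds of Theorem 1. For $N=1$ this covers the split feasibility problem.*

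The next application needs no consistency assumption. It removes the logarithms from (3) for minimization over a ball.

**Corollary 2** *Let $f_0,\dots,f_N:H\to\mathbb R$ be convex and $L$-Lipschitz. Given $L$, a radius $R$ and $0<\varepsilon\le LR$, a randomized method returns $x\in\mathbb B(u,R)$ with*

$$F(x)\le\min_{\mathbb B(u,R)}F+\varepsilon .$$

*Its expected number of evaluations is $O\big(m(LR/\varepsilon)^{2/3}+(LR/\varepsilon)^2\big)$.*

*Proof* Maintain a lower bound $\alpha_-$ for the minimum and a point of the ball with value at most $\alpha_+$. Start with $\alpha_+=F(u)$ and $\alpha_-=F(u)-LR$.

While $\alpha_+-\alpha_->\varepsilon$, put $\delta=(\alpha_+-\alpha_-)/3$ and $\alpha=\alpha_-+\delta$. Note that $0<F(u)-\alpha\le LR$. Run Algorithm 1 on the functions $f_j-\alpha$ until one of two events occurs.

- A Haugazeau step is undefined or leaves $\mathbb B(u,R)$. By Lemma 1, the set $\{F\le\alpha\}$ misses the ball. Set $\alpha_-=\alpha$.
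- We have $4\tau_k\le\delta$. By (8), we may keep $x_k$ and set $\alpha_+=\alpha+\delta$.

Either event multiplies $\alpha_+-\alpha_-$ by $2/3$.

The derivations of (8) and (9) hold for all completed rounds, whether or not the shifted problem is consistent. The variables $X_{k,t}$ of steps that stay in the ball sum to at most $L^2R^2$. A final interrupted step adds at most $4L^2R^2$, since $f_j-\alpha\le2LR$ on the ball. Thus $\mathbb E\Sigma\le5L^2R^2$, where $\Sigma$ is summed over the sampling steps performed.

By (9), the number of rounds is

$$O\Big(1+\Big(\frac{L^2R^2+\Sigma}{\delta^2}\Big)^{1/3}+\frac{\Sigma}{m\delta^2}\Big).$$

By Jensen's inequality, the expected cost of the run is $O\big(m(LR/\delta)^{2/3}+(LR/\delta)^2\big)$. The values of $\delta$ decrease geometrically and exceed $\varepsilon/3$, so summation proves the claim. □

## 5 Worst-case examples

We report no numerical experiments. Instead, we show that the rates above are optimal in the stated sense. The constructions are adapted from Carmon et al. [9], Woodworth and Srebro [22], and Nemirovski and Yudin [23]. We include proofs because we need consistent instances and unrestricted query points.

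A *method* chooses its evaluations and its output measurably from the previous answers and its own randomness. We take $H=H_i=\ell^2$, $A_i=I$ and $u=0$. Evaluations return the subgradient of least norm.

**Theorem 3** *There is an absolute constant $\kappa>0$ with the following property. Let $n\ge m\ge2$, and let a method output $\hat x$ after at most $n$ evaluations. Then each of the following bounds holds with probability at least $1/3$ on some instance satisfying (A) with $R\le1$.*

1. *$F(\hat x)\ge\kappa\big((m/n)^{3/2}+n^{-1/2}\big)$, where all $f_j$ are $1$-Lipschitz.*
2. *$F(\hat x)\ge\kappa\big((m/n)^3+m/n^2\big)$, where all $\nabla f_j$ are $1$-Lipschitz.*

*Proof* We use finitely many independent random vectors $e_l$. They are uniform on the unit spheres of mutually orthogonal $d$-dimensional subspaces.

In each example we first run the method against a *truncated oracle*, which uses only the vectors *released* so far. As long as $e_l$ is unreleased, the run does not depend on it. So if $v$ is a point of norm at most $3$ computed during the run, Chebyshev's inequality gives

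$$\mathbb P\big(e_l\text{ is unreleased when }v\text{ is computed, and }|\langle e_l,v\rangle|>\gamma\big)\le\frac{9}{d\gamma^2}.$$

We need this for at most $n+1$ points $v$. Choose $\gamma>0$ small and then $d$ large, so that with probability at least $5/6$ none of these events occurs. Call this the *good event*. We shall see that on the good event the truncated and true answers coincide. Averaging over the random instance then gives a fixed instance with the stated probability.

*Example 1.* Put $T=\lceil8n/N\rceil$ and $a=T^{-1/2}$. Define the *links*

$$\phi_1(x)=a-\langle e_1,x\rangle,\qquad\phi_l(x)=\langle e_{l-1}-e_l,x\rangle\quad(2\le l\le T).$$

Set $\iota_0=0$, and draw the *owner* $\iota_l$ of link $l$ uniformly from $\{0,\dots,N\}\setminus\{\iota_{l-1}\}$. Let

$$Z_j=\{x\in\mathbb B(0,1):\phi_l(x)\le2\gamma\text{ whenever }\iota_l=j\}.$$

All these sets contain $a\sum_le_l$. Take $f_j=\operatorname{dist}(\cdot,Z_j)$ for assertion 1, and $f_j=\frac12\operatorname{dist}(\cdot,Z_j)^2$ for assertion 2. In both cases the answer to a query $(j,x)$ is determined by $P_{Z_j}x$.

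The truncated oracle keeps a counter $s$, initially $0$. On a query $(j,x)$ with $s<T$ and $j=\iota_{s+1}$, it releases $e_{s+1}$ and increases $s$. It answers every query using the projection $v$ of $x$ onto the set defined like $Z_j$, but with links $l\le s$ only.

Consecutive owners differ, so every omitted link of $j$ has $l\ge s+2$. On the good event, $v$ satisfies these links. Hence $v=P_{Z_j}x$, and the answer is correct.

Given the past, the probability that the next increase of $s$ takes at most $N/4$ queries is at most $1/4$. If $s$ reaches $T$ within $n\le TN/8$ queries, at least half of the $T$ increases are this fast. By Markov's inequality, that has probability at most $1/2$. So with probability at least $1/3$, the good event holds and $e_T$ is unreleased at the end.

In that case $\hat v=P_{\mathbb B(0,1)}\hat x$ satisfies

$$\sum_l\phi_l(\hat v)=a-\langle e_T,\hat v\rangle\ge a-\gamma.\tag{14}$$

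Since $\operatorname{dist}(\hat x,Z_j)\ge\operatorname{dist}(\hat v,Z_j)$, for small $\gamma$ we obtain

$$\max_j\operatorname{dist}(\hat x,Z_j)\ge\frac1{\sqrt2}\Big(\frac{a-\gamma}{T}-2\gamma\Big)\ge\tfrac12T^{-3/2}.$$

As $T\le18n/m$, this gives the first term in both assertions.

*Example 2.* Take $r=\lfloor m/2\rfloor$ mutually orthogonal chains of links. Each has length $T=\lfloor n/r\rfloor+1$, and now $a=(rT)^{-1/2}$. In each chain the owners alternate between two indices that belong to no other chain. Define $Z_j$ as before, so that all $Z_j$ contain $a$ times the sum of all the vectors. Take $f_j=\frac12\operatorname{dist}(\cdot,Z_j)^2$, and use the same truncated oracle with one counter per chain.

Some chain receives fewer than $T$ queries. On the good event, (14) holds for that chain. Links of equal parity have orthogonal normals of length at most $\sqrt2$. Hence the two owners $j,j'$ of the chain satisfy, for small $\gamma$,

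$$\operatorname{dist}(\hat v,Z_j)^2+\operatorname{dist}(\hat v,Z_{j'})^2\ge\frac12\sum_l\big((\phi_l(\hat v)-2\gamma)^+\big)^2\ge\frac{(a-(2T+1)\gamma)^2}{2T}\ge\frac{a^2}{4T}.$$

Since $T\le2n/r$ and $r\ge m/3$, we get

$$F(\hat x)\ge\frac1{16rT^2}\ge\frac{m}{192n^2}.$$

This is the second term of assertion 2.

*Example 3.* Put $T=n+1$ and $a=T^{-1/2}$. Let $f_1=\dots=f_N=0$ and

$$f_0(x)=\max\Big\{\|x\|-1,\ \tfrac12\max_{1\le l\le T}\big(a-\langle e_l,x\rangle-3l\gamma\big)\Big\}.$$

The point $a\sum_le_l$ is feasible. At the $t$th query of $f_0$, the truncated oracle releases $e_t$ and omits the pieces $l>t$.

If the query point has norm at least $3$, the norm term strictly dominates. Otherwise, on the good event, its inner products with $e_t,\dots,e_T$ have modulus at most $\gamma$. Then piece $t$ strictly dominates every later piece. In both cases the truncated function agrees with $f_0$ near the query point, so the answer is correct.

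The vector $e_T$ is never released. Hence, on the good event and for small $\gamma$,

$$f_0(\hat x)\ge\min\Big\{2,\ \tfrac12\big(a-(3T+1)\gamma\big)\Big\}\ge\frac1{3\sqrt{n+1}}.$$

This is the second term of assertion 1. In each assertion, choose the example that gives the larger term. □

**Remark 1** Assertion 1 matches Theorem 1 up to an absolute constant. It also matches Corollary 2 when $\varepsilon/(LR)$ is below an absolute constant. In terms of the number $n$ of evaluations, bound (10) reads

$$O\Big(\Lambda\bar R^2\Big[\frac{m^3\ln^4m}{n^3}+\frac{m\ln^2m}{n^2}\Big]\Big).$$

This matches assertion 2 up to the powers of $\ln m$. We do not know whether they can be removed.

**Remark 2** In Example 3, only evaluations of $f_0$ carry information. Scheme (2) makes one of these per iteration. Its worst-case residual after $k$ iterations is therefore at least $1/(3\sqrt{k+1})$, whatever $N$ is. On the same class, $k$ rounds of Algorithm 1 give expected residual $O(k^{-3/2}+(mk)^{-1/2})$.

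## References

1. Reich, S., Truong, M.T., Mai, T.N.H.: The split feasibility problem with multiple output sets in Hilbert spaces. Optim. Lett. **14** (2020)
2. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
3. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
4. Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. Inverse Probl. **20**, 1261–1266 (2004)
5. López, G., Martín-Márquez, V., Wang, F., Xu, H.-K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
6. Taddele, G.H., Kumam, P., Sunthrayuth, P., Gebrie, A.G.: Self-adaptive algorithms for solving split feasibility problem with multiple output sets. Numer. Algorithms **92**, 1335–1366 (2023)
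7. Gebregiorgis, S., Kumam, P., Sitthithakerngkiet, K.: Relaxed inertial self-adaptive algorithm for the split feasibility problem with multiple output sets and fixed-point problem in the class of demicontractive mappings. Fixed Point Theory Algorithms Sci. Eng. **2024**, 15 (2024)
8. Censor, Y., Dey, S.: Multi-split multiple-sets implicit convex feasibility seeking as split inverse problems. arXiv:2610.39991 (2026)
9. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. COLT (2021). arXiv:2105.01778
10. Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Stochastic bias-reduced gradient methods. NeurIPS (2021). arXiv:2106.09481
11. Nesterov, Y.: Lectures on Convex Optimization. Springer (2018)
12. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. SODA (2024)
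13. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
14. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
15. Polyak, B.T.: Random algorithms for solving convex inequalities. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications. Elsevier (2001)
16. Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. **149**, 1–45 (2015)
17. Audibert, J.-Y., Bubeck, S.: Minimax policies for adversarial and stochastic bandits. COLT (2009)
18. Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., Teng, S.-H.: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC (2011)
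19. Shalev-Shwartz, S., Zhang, T.: Stochastic dual coordinate ascent methods for regularized loss minimization. J. Mach. Learn. Res. **14**, 567–599 (2013)
20. Zhao, P., Zhang, T.: Stochastic optimization with importance sampling for regularized loss minimization. ICML (2015)
21. Reich, S., Tuyen, T.M.: Iterative methods for solving the generalized split common null point problem in Hilbert spaces. Optimization **69**, 1013–1038 (2020)
22. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. NIPS (2016). arXiv:1605.08003
23. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
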